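# Learning to target from a few measured outcomes under network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive targeting under network interference has been analyzed with two kinds of feedback: the population total, or the outcomes of all $d$ individuals. This paper asks how many individual outcomes need to be measured. In the row-sparse linear model of Wang, Bastani, Bastani and Ren (2026), we let the experimenter see the total and survey $k$ individuals per round. We determine the minimax regret up to logarithmic factors under each of their three levels of network knowledge. For row sparsity $s\le\min(k,\sqrt d)$ and a long horizon $T$, it is
$$d^{3/2}\sqrt{sT/\min(k,k^*)},$$
where $k^*=d$ if the support is known, $k^*=d/s$ if the column support sizes are known, and $k^*=\sqrt d$ if nothing is known. Thus, below $\sqrt d$ measurements per round, knowing the network does not improve the rate, and on an unknown network $\sqrt d$ measurements are as good as a census. The optimal design runs random panels of durations $1,2,4,\dots$ side by side. Surveying everyone equally often is provably suboptimal, and so is discarding the total. Arbitrary adaptive linear measurements do not improve the rates.

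## 1 Introduction

A lender promoting a savings product wants to approach the households whose participation benefits the community most, counting the effects on their neighbors. The lender sees total deposits each month at no cost. Learning what a particular household saved requires an interview, and only a few interviews are affordable.

Wang et al. (2026) show that individual outcomes matter in such problems. When each of $d$ individuals is affected by at most $s$ treatments, a policy that sees only totals has worst-case regret $\Omega(d^{3/2}\sqrt T\wedge dT)$. A policy that knows the network and sees every outcome attains $\tilde O(d\sqrt{sT})$. We call the latter feedback a *census*.

We study the range between these two kinds of feedback. One might expect knowledge of the network to be most valuable when measurements are scarce, because it tells the experimenter whom to interview. We find the opposite: in the minimax sense, it is valuable only when measurements are plentiful.

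### 1.1 Our contributions

1. *Minimax rates under a measurement budget.* The regret is the sum of a measurement cost $d^{3/2}\sqrt{sT/k}$, which does not depend on network knowledge, and a cost of ignorance, which does not depend on $k$. The sum is capped by the rate for totals alone (Theorem 8 and Table 1).

2. *An optimal survey.* We use random panels of all dyadic durations, on a schedule drawn in advance. For $k\le\sqrt d$, our algorithm needs no support information and matches, on **every** $s$-regular network, the lower bound for policies that know that network (Corollary 1 and Theorem 6). At long horizons it does not need $s$ either (Theorem 7).

3. *Lower bounds for other designs.* Surveying everyone equally often can lose a factor $\sqrt s$ (Theorem 1). On an unknown network, discarding the total slows the improvement in $k$ from $k^{-1/2}$ to $k^{-1/4}$ (Theorem 3). Replacing the survey and total by any $k+1$ adaptively chosen linear statistics does not help in the worst case (Corollary 1).

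| Network information | Minimax regret | Budget $k^*$ that matches a census | Guarantee of Wang et al. ($k=d$) |
|---|---|---|---|
| Full support | $d^{3/2}\sqrt{sT/k}$ | $d$ | $d\sqrt{sT}$ |
| Column support sizes | $d^{3/2}\sqrt{sT/k}+ds\sqrt T$ | $d/s$ | $ds\sqrt T$ |
| None | $d^{3/2}\sqrt{sT/k}+d^{5/4}\sqrt{sT}$ | $\sqrt d$ | $d(sT)^{2/3}$ |

*Table 1. Worst-case rates up to logarithmic factors, for $s\le\min(k,\sqrt d)$ and $T\ge d^{3/2}$.*

**Prior work on online learning under network interference.** The closest work is Wang et al. (2026). We use their model, their three knowledge regimes, their batched elimination scheme and their thresholded estimator. We recover their worst-case guarantee $ds\sqrt T$ from $d/s$ outcomes per round, and their guarantee $d(sT)^{2/3}$ from $d/(sT)^{1/3}$ outcomes per round. Locating $k^*$ requires tight census rates, which their paper leaves open in two regimes. These appear here as the endpoint $k=d$.

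### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants. For a random variable, $\|V\|_{L^2}=(\mathbb EV^2)^{1/2}$. Throughout, $L=\lceil\log_2(2dT)\rceil$.

## 2 Problem formulation

In round $t\in[T]$, the experimenter uses past observations and private randomness to choose treatments $a_t\in\{\pm1\}^d$ and a survey set $O_t\subseteq[d]$ with $|O_t|\le k$. The outcomes are
$$Y_t=Xa_t+\epsilon_t,$$
where the $\epsilon_{t,i}$ are independent, centered and 1-subgaussian. The experimenter observes $(Y_{t,i})_{i\in O_t}$ and the total $Z_t=\mathbf 1^\top Y_t$.

**Assumption 1 (Boundedness).** Every row of $X$ has $\ell_1$ norm at most 1.

**Assumption 2 (Row sparsity).** Every row of $X$ has at most $s$ nonzero entries.

Let $\theta=X^\top\mathbf 1$, and let $\rho_j$ be the number of nonzero entries in column $j$. Then $\|\theta\|_1\le d$, $|\theta_j|\le\rho_j$ and $\sum_j\rho_j\le ds$. Regret counts all individuals, whether surveyed or not:
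$$\mathsf{regret}=\sum_{t=1}^T\sum_{j=1}^d\big(|\theta_j|-\theta_ja_{t,j}\big)\le 2dT.$$

We also treat the variant in which $Z_t$ is not observed. The two variants differ through the accuracy with which one round measures $\theta^\top a_t$:
$$\omega=\sqrt d\ \text{ with totals},\qquad \omega=d/\sqrt k\ \text{ without totals}.$$
In both cases $\sqrt d\le\omega\le d/\sqrt k$.

Let $R_{\rm supp}\le R_{\rm size}\le R_{\rm none}$ be the minimax expected regrets when the policy is told $s$ and, respectively, the support of $X$, the vector $(\rho_j)$, or nothing more. We assume $d\ge128$, $3\le s\le d$ and $L\le k\le d$. All lower bounds use standard normal noise and do not need $k\ge L$.

### 2.1 Additional related work

**Bandits with interference or limited observations.** Agarwal et al. (2024) and Gleich et al. (2026) study unknown interference networks with all outcomes observed. Seldin et al. (2014) study a per-round observation budget for prediction with expert advice. There the learner knows which observation concerns which decision, whereas here that correspondence is the unknown network.

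**Sums of sparse vectors.** Suppose every coordinate of a $\rho$-sparse vector is observed with Gaussian noise of variance $\sigma^2$. The minimax squared error for its sum is of order $\sigma^2\rho^2\log(1+d/\rho^2)$ (Collier et al., 2017). An even survey over $n$ rounds has $\sigma^2=d/(kn)$, giving roughly $\rho^2d/(kn)$ for $\rho\le\sqrt d$. Our design gives roughly $(\rho d/k+\rho^2)/n$.

**Sampling at several precisions.** Andoni et al. (2011) and Borgs et al. (2012) estimate sums of nonnegative numbers by querying them at unequal precisions. Lee and Valiant (2021) estimate a fraction of biased coins under a gap condition. Our estimator applies the multilevel telescoping idea of Giles (2008), with the half-sample differences used by Blanchet and Glynn (2015), to a thresholded estimator. It allows signed and arbitrarily small entries.

## 3 Baseline: surveying everyone equally often

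The simplest way to meet the budget is to hold each action for $\lceil d/k\rceil$ rounds while rotating through the population. This simulates a slower census. Combined with the algorithm of Wang et al. for known column support sizes, it gives regret $\tilde O(ds\sqrt{Td/k})$. The costs of limited measurement and of ignorance multiply.

### 3.1 Even surveys are inefficient: regret lower bound

**Theorem 1.** *Let $s\ge1024\log d$ and $h\in[T]$. Consider a policy that is told the column support sizes and never surveys an individual in more than $h$ rounds. If totals are observed, assume $k\le d/2$ or $h=T$. Then for some $X$ satisfying Assumptions 1 and 2,*
$$\mathbb E[\mathsf{regret}]\gtrsim d\min\{T,\ \omega\sqrt T,\ sT/\sqrt h\}.$$

The proof is in Appendix A.1. An even survey has $h\asymp Tk/d$. With totals and $T\ge d$, its regret is therefore at least of order $d^{3/2}\sqrt T\min\{1,s/\sqrt k\}$. It adds nothing to the total until $k$ exceeds $s^2$, whereas the rates in Table 1 improve as soon as $k$ exceeds $s$.

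## 4 Our proposal: panels of many durations

### 4.1 Regret lower bounds

The first bound depends on the network and allows general linear measurements. It adds a trace inequality to the hypercube argument of Wang et al.

**Theorem 2.** *Let $W$ be a doubly stochastic matrix known to the policy. Suppose the policy observes only $\Pi_tY_t$, where $\Pi_t$ is an orthogonal projection chosen from the past and $\|\Pi_tW\|_F^2\le\Lambda$. Then for some $X$ with the support of $W$ satisfying Assumption 1,*
$$\mathbb E[\mathsf{regret}]\ge\frac d4\min\{T,\sqrt{dT/\Lambda}\}.$$

The proof is in Appendix A.2. Call a support *$s$-regular* if every row and column has $s$ entries.

**Corollary 1.** *(i) For every $s$-regular support, a policy that knows the support has worst-case expected regret*
$$\gtrsim d\min\{T,\ \omega\sqrt T,\ \sqrt{sTd/k}\}.$$
*(ii) For some support satisfying Assumption 2, the same bound with $\omega=\sqrt d$ holds for policies that observe any $k+1$ adaptively chosen linear statistics of $Y_t$.*

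*Proof.* (i) Let $W$ be the support matrix divided by $s$. Each surveyed individual contributes $1/s$ to $\|\Pi_tW\|_F^2$. The total adds at most one orthogonal direction, which contributes at most $\|W\|_{\rm op}^2=1$. So we may take $\Lambda=k/s$ without totals and $\Lambda=1+k/s$ with them.

(ii) By Theorem 1.1 of Marcus et al. (2015), for $s\ge3$ some sum of $s$ permutation matrices has all singular values except the first below $2\sqrt{s-1}$. Let $W$ be this sum divided by $s$. For a projection of rank at most $k+1$, $\|\Pi W\|_F^2$ is at most the sum of the $k+1$ largest squared singular values. So we may take $\Lambda=1+4k/s$. ∎

The second bound comes from a few unidentified individuals who weakly influence many others. Its proof is in Appendix A.1.

**Theorem 3.** $R_{\rm none}\gtrsim d\min\{T,\ \omega\sqrt T,\ (sT)^{2/3},\ \sqrt{sT\omega}\}$.

### 4.2 Algorithm with full support knowledge

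All our algorithms use the following template.

> **Algorithm 1 (Batched elimination).** Fix a power of two $n_1$ and set $U=[d]$. For $m=1,2,\dots$, until round $T$:
> 1. Set $n_m=2^{m-1}n_1$. Run a predetermined number of *stages*, between one and four, of $n_m$ rounds each. Coordinates outside $U$ keep their committed values.
> 2. From this batch, compute an estimate $\tilde\theta_j$ for each $j\in U$.
> 3. If $|\tilde\theta_j|>\tau_{m,j}$, commit coordinate $j$ to $\operatorname{sign}(\tilde\theta_j)$ and remove it from $U$.

In a *random stage*, the coordinates in $U$ are independent uniform signs in every round. Our thresholds scale as $1/n_m$ and need not be valid confidence radii. The next lemma accounts for wrong commitments directly.

**Lemma 1.** *Let $e_{m,j}=|\tilde\theta_j-\theta_j|$ if $j\in U$ during batch $m$, and $e_{m,j}=0$ otherwise. Then*
$$\mathsf{regret}\le8n_1\|\theta\|_1+\sum_m\sum_{j:\theta_j\ne0}\Big\{32n_m\tau_{m,j}+18T(e_{m,j}-\tau_{m,j})_+\Big\},$$
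*where $m$ ranges over the completed batches, of which there are at most $L$.*

When the support is known, the simulated census of Section 3 with row-wise least squares is enough. Appendix A.3 gives the details.

**Theorem 4.** $R_{\rm supp}\lesssim L\,d\sqrt{sTd/k}$.

### 4.3 Algorithm with partial support knowledge

Consider a random stage whose rounds are relabeled $[n]$, with $n$ a power of two. Its *dyadic intervals* are $[n]$, its two halves, their halves, and so on down to single rounds.

**The survey.** Put $\kappa=\lfloor k/L\rfloor$. For every dyadic interval $I$, independently draw a uniformly random panel $P_I\subseteq[d]$ of size $\kappa$, and survey it throughout $I$. Only stages with $n\le T$ need to be surveyed. Each round then lies in at most $L$ intervals, so the budget is met.

**The estimator.** With $\lambda_\ell=\sqrt{8L/\ell}$, define for $j\in U$
$$\bar X_{ij}(I)=\frac1{|I|}\sum_{t\in I}Y_{t,i}a_{t,j},\qquad F_{ij}(I)=\bar X_{ij}(I)\,\mathbb 1\{|\bar X_{ij}(I)|>\lambda_{|I|}\}.$$
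Set $G_{ij}(I)=F_{ij}(I)$ if $|I|=1$. If $I$ has halves $I'$ and $I''$, set
$$G_{ij}(I)=F_{ij}(I)-\tfrac12\big(F_{ij}(I')+F_{ij}(I'')\big).$$
The quantity $G_{ij}(I)$ is observed for $i\in P_I$. The *panel estimator* is
$$\hat\theta_j=\sum_I\frac{|I|}{n}\cdot\frac d\kappa\sum_{i\in P_I}G_{ij}(I).$$
Up to the choice of threshold, the census estimator of Wang et al. is $\theta_j^{\rm cen}=\sum_{i=1}^dF_{ij}([n])$.

**Lemma 2.** *Conditional on all actions and outcomes of the stage, $\hat\theta_j$ has mean $\theta_j^{\rm cen}$. Conditional on the history before the stage,*
$$\mathbb E(\hat\theta_j-\theta^{\rm cen}_j)^2\le\frac{400L^3(\rho_j+1)d}{kn},\qquad\|\theta_j^{\rm cen}-\theta_j\|_{L^2}\le(2\rho_j+1)\lambda_n.$$

In the mean squared error, $d/k$ multiplies $\rho_j$ but not $\rho_j^2$. The quadratic term allows for the bias of thresholding, and a few long panels suffice to reduce that bias to its census level.

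**Theorem 5.** *Run Algorithm 1 with $n_1=1$, one random stage per batch, $\tilde\theta=\hat\theta$, and $\tau_{m,j}=L^{3/2}b_j/n_m$, where $b_j=\sqrt T(\sqrt{\rho_jd/k}+\rho_j)$. Then*
$$\mathbb E[\mathsf{regret}]\lesssim L^{5/2}\sqrt T\sum_{j=1}^d\Big(\sqrt{\rho_jd/k}+\rho_j\Big)\le L^{5/2}d\big(\sqrt{sTd/k}+s\sqrt T\big).$$

The proof is in Appendix A.4. This algorithm does not use totals.

### 4.4 Algorithm without support information

The panel estimator can be poor for columns with large $\rho_j$, and we no longer know which columns these are. We use totals to limit its error.

If $n>d$, follow the random stage by a *Hadamard stage*. Each $j\in U$ plays its own nonconstant column of the Sylvester–Hadamard matrix of order $n$, and we compute
$$\check\theta_j=\frac1n\sum_tZ_ta_{t,j}.$$
Without totals, replace $Z_t$ by $(d/k)\sum_{i\in O_t}Y_{t,i}$, where $O_t$ is a fresh uniform $k$-subset. Let $\tilde\theta_j$ be the point of $[\check\theta_j-\omega\lambda_n,\check\theta_j+\omega\lambda_n]$ closest to $\hat\theta_j$. If $n\le d$, omit this stage and set $\tilde\theta_j=\hat\theta_j$.

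**Lemma 3.** *Condition on the history before the batch, and let $j\in U$.*

*(a) We have $|\tilde\theta_j-\theta_j|\le\xi_j+\beta_j$ for nonnegative variables satisfying*
$$\mathbb E\xi_j^2\lesssim L^3(\rho_j+1)d/(kn),\qquad \mathbb E\beta_j^2\lesssim L(\rho_j+1)^2/n.$$

*(b) If $n>d$, then*
$$\mathbb E(\tilde\theta_j-\theta_j)^2\lesssim\frac{L^3}n\min\big\{\omega^2,\ (\rho_j+1)(d/k+\omega)\big\}.$$

The second bound in (b) is linear in $\rho_j$, so row sparsity controls its sum over columns.

**Theorem 6.** *Let*
$$b=\min\Big\{T,\ \omega\sqrt T,\ \sqrt{sTd/k}+\min\{(sT)^{2/3},\sqrt{sT\omega}\}\Big\}.$$
*Run Algorithm 1 with this estimator, $n_1$ the least power of two exceeding $b$, and $\tau_{m,j}=L^{3/2}b/n_m$. Then $\mathbb E[\mathsf{regret}]\lesssim L^{5/2}db$.*

Totals also let the algorithm estimate its own squared error and so dispense with $s$. This uses the sample-splitting idea of Robins and van der Vaart (2006). Take $n_1$ to be the least power of two exceeding $d$. Add two more Hadamard stages to each batch, giving $\check\theta'$ and $\check\theta''$, and set
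$$\hat Q=\sum_{j\in U}(\check\theta'_j-\tilde\theta_j)(\check\theta''_j-\tilde\theta_j),\qquad\bar Q=\hat Q_++\frac{d^{3/2}}{n_m},\qquad\tau_{m,j}=\sqrt{\frac{T\bar Q}{dn_m}}.$$

**Theorem 7.** *Suppose totals are observed and Assumption 1 holds. Put $\bar s=1+d^{-1}\sum_j\rho_j$. This algorithm, whose only inputs are $d,k,T$, satisfies*
$$\mathbb E[\mathsf{regret}]\lesssim d^2+L^{5/2}d^{3/2}\sqrt{\bar sT/(k\wedge\sqrt d)}.$$

The first term is dominated once $T\ge d(k\wedge\sqrt d)$. Theorems 6 and 7 are proved in Appendices A.5 and A.6.

### 4.5 The minimax regret

**Theorem 8.** *Define*
$$C_{\rm supp}=0,\qquad C_{\rm size}=s\sqrt T,\qquad C_{\rm none}=\min\{(sT)^{2/3},\sqrt{sT\omega}\}.$$
*For each $\bullet\in\{{\rm supp},{\rm size},{\rm none}\}$, with or without totals,*
$$L^{-1/2}\ \lesssim\ \frac{R_\bullet}{d\min\{T,\ \omega\sqrt T,\ \sqrt{sTd/k}+C_\bullet\}}\ \lesssim\ L^{5/2}.$$
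*The same bounds, with $\omega=\sqrt d$, hold if the policy may observe any $k+1$ adaptively chosen linear statistics.*

*Proof.* Theorem 6 gives the upper bound for $R_{\rm none}$, and hence the cap $\min\{T,\omega\sqrt T\}$ in all three regimes. Theorems 4 and 5 give the remaining upper bounds.

For the lower bounds, it suffices to treat the two summands separately. Corollary 1 handles $\sqrt{sTd/k}$, and Theorem 3 handles $C_{\rm none}$. Theorem 1 with $h=T$ handles $C_{\rm size}$ if $s\ge1024\log d$. For smaller $s$, we have $C_{\rm size}\le32\sqrt{L\,sTd/k}$. For general linear statistics, use Corollary 1(ii), and apply Theorems 1 and 3 to a census. ∎

Table 1 follows by substitution. With totals and $k\le\sqrt d$, we have $C_{\rm none}\le\sqrt{sTd/k}$, so the three minimax regrets agree up to logarithmic factors at short horizons as well.

Without totals, $R_{\rm none}$ is $d^{3/2}\sqrt{sT}\,k^{-1/4}$ up to logarithmic factors, for $s\le\sqrt d$ and $T\ge d^3$. For example, take $s$ constant and $k=\sqrt d$. The total alone gives $d^{3/2}\sqrt T$, the survey alone gives $d^{11/8}\sqrt T$, and together they give the census rate $d^{5/4}\sqrt T$.

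## 5 Conclusion

In the worst case, regret falls as $k^{-1/2}$ whatever the experimenter knows about the network. That knowledge determines only the budget at which the improvement stops.

**Limitations.** The results are theoretical, and the upper and lower bounds differ by logarithmic factors that may matter at moderate $d$. The design needs at least $L$ survey slots. Adaptation to unknown sparsity is shown to be optimal only at long horizons.

**Future directions.** On a particular known network that is irregular or clustered, tailored surveys or cluster totals may beat the worst-case rate. We have not determined the best measurements for each such network.

## Appendix A. Proofs of the main theorems

### A.1 Proofs of Theorems 1 and 3

For Theorem 3, set $h=T$. If totals are observed and $k>d/2$, give the policy a census. This is the variant without totals with $k=d$, and it has the same $\omega$. We may therefore assume that totals are observed only when $k\le d/2$.

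**The prior.** Let $K\ge64$ be even and $u\ge1$ an integer, with $Ku\le d/2$. Put
$$q=\frac{Ku}d,\qquad\mu=\frac1{24}\min\Big\{\frac1{Ku},\ \frac1{\sqrt{h\wedge(T/K)}},\ \frac{\omega}{u\sqrt{KT}}\Big\},\qquad\Delta=\frac{\mu Ku}8.$$
Form $N=\lfloor d/(2K)\rfloor\ge d/(4K)$ disjoint blocks of columns, each consisting of $K$ pairs $p=(p^+,p^-)$. In block $r$, choose a pair $J_r$ uniformly and independently.

Independently of these choices, draw $H\in\{0,1\}^{d\times N}$ with independent rows. Each row consists of i.i.d. Bernoulli$(q)$ entries conditioned on their sum being at most $u$. Let $H_r$ be column $r$ and $|H_r|$ its sum. With $\mathbf e_j$ the standard basis vectors, set
$$X=\Delta I_d+\mu\sum_{r=1}^NH_r(\mathbf e_{J_r^+}-\mathbf e_{J_r^-})^\top.$$
Every row has at most $1+2u$ nonzero entries and $\ell_1$ norm at most $\Delta+2u\mu<1/2$.

**Lemma 4.** *For each block, with probability at least $1/8$ over the prior and the experiment, the columns of that block incur regret at least $\Delta T$.*

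The resulting bounds are constant multiples of
$$N\Delta T\ge\frac{dTu\mu}{32}\asymp d\min\Big\{\frac TK,\ \frac{uT}{\sqrt{h\wedge(T/K)}},\ \omega\sqrt{\frac TK}\Big\}.\tag{1}$$

**Theorem 3.** Take $u=\min\{\lfloor(s-1)/2\rfloor,\lfloor d/128\rfloor\}\asymp s$, so that Assumption 2 holds. Set
$$K_0=\min\{(T/u^2)^{1/3},\ \omega/u\},\qquad K=64\lceil K_0/256\rceil.$$
If $K_0\le256$, then $Ku=64u\le d/2$. Otherwise $Ku\le K_0u/2\le d/2$. The middle term of the minimum in (1) is $u\sqrt{KT}$.

If $K_0\ge1$, then $K\asymp K_0$. At $K_0$ the middle term is the smallest, and it equals $\min\{(uT)^{2/3},\sqrt{uT\omega}\}$. If $K_0<1$, then $K=64$ and $u>\min\{\sqrt T,\omega\}$, so the minimum is $\gtrsim\min\{T,\omega\sqrt T\}$. ∎

**Theorem 1.** Take $K=64$, $u=\lfloor s/1024\rfloor$ and $s_0=\lfloor s/2\rfloor$. Run the policy with the input $\rho_j\equiv s_0$. Each $|H_r|$ is binomial with mean at most $64u\le s_0/8$, so
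$$\mathbb P(|H_r|\ge s_0)\le(e/8)^{s_0}\le1/d.$$
Since $N\le d/128$, all columns of $X$ have at most $s_0$ nonzero entries with probability at least $127/128$. By Lemma 4, some such $X$ has expected regret at least $(1/8-1/128)N\Delta T$.

Pad each column of this $X$ to exactly $s_0$ nonzero entries, using entries of size $\varepsilon$ placed inside a fixed $s_0$-regular support. Rows now have at most $1+2u+s_0\le s$ nonzero entries, and the policy's input is correct. Under Gaussian noise, the expected regret of a fixed policy is continuous in $X$. For small $\varepsilon$, Assumption 1 therefore holds and at least half of the regret remains. Now apply (1). ∎

### A.2 Proof of Theorem 2

Let $\Delta=\min\{1,\frac12\sqrt{d/(T\Lambda)}\}$. For $\sigma\in\{\pm1\}^d$, take $X=\Delta W\operatorname{diag}(\sigma)$, so that $\theta=\Delta\sigma$. Let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. The chain rule gives
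$$\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})=2\Delta^2\,\mathbb E_\sigma\sum_t\|\Pi_tW\|_F^2\le2\Delta^2T\Lambda\le d/2.$$
By Pinsker's inequality and Cauchy–Schwarz, $\sum_j\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(j)}})\le d/2$. Moreover,
$$\mathbb P_\sigma(a_{t,j}\ne\sigma_j)+\mathbb P_{\sigma^{(j)}}(a_{t,j}=\sigma_j)\ge1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(j)}}).$$
Each wrong coordinate costs $2\Delta$. Summing over $t,j$ and averaging over $\sigma$ gives expected regret at least $\Delta Td/2$. ∎

### A.3 Proof of Theorem 4

Here and below we use the inequality
$$(e-\tau)_+\le e^2/(4\tau).\tag{2}$$

First suppose a census is available. We show that the regret is $\lesssim Ld\sqrt{sT}$, which is trivial if $T<s$. Otherwise, use one random stage per batch, $n_1\in[64sL,128sL)$ and $\tau_{m,j}=\sqrt{sT}/n_m$.

For each row $i$, regress $Y_{t,i}$ on an intercept and on the coordinates in $U$ that belong to the support of row $i$. The intercept absorbs the committed coordinates. The regressor vector has identity second moment and squared norm at most $s+1$. By the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1), its Gram matrix has smallest eigenvalue below $n_m/2$ with probability at most $(s+1)e^{-n_m/(8(s+1))}$. The probability that this happens for some row is at most $d(s+1)e^{-4L}\le1/(dT)$. In that case set $\tilde\theta=0$.

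Otherwise, let $\tilde\theta_j$ be the sum of the $\rho_j$ fitted coefficients of $a_{t,j}$. Given the actions, these are independent and unbiased, each with variance at most $2/n_m$. Hence
$$\mathbb Ee_{m,j}^2\le2\rho_j/n_m+\rho_j^2/(dT)\le3\rho_j/n_m.$$
Lemma 1 and (2) give expected regret $\lesssim Lds+Ld\sqrt{sT}\lesssim Ld\sqrt{sT}$.

For general $k$, let $g=\lceil d/k\rceil$. If $T<g$, the claim is trivial. Otherwise, simulate each census round with $g$ actual rounds. The expected regret is then $\lesssim gLd\sqrt{s\lceil T/g\rceil}\lesssim Ld\sqrt{sTd/k}$. ∎

### A.4 Proof of Theorem 5

If $\theta_j\ne0$, then $\rho_j\ge1$, and Lemma 2 gives $\mathbb Ee_{m,j}^2\lesssim L^3b_j^2/(Tn_m)$. By (2), the corresponding summand in Lemma 1 has expectation $\lesssim L^{3/2}b_j$. Sum over $m$ and $j$, and use $\|\theta\|_1\le\sum_j\rho_j$. The last inequality of the theorem follows from Cauchy–Schwarz and $\sum_j\rho_j\le ds$. ∎

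### A.5 Proof of Theorem 6

The claim is trivial if $b=T$, so assume $b<T$. Since $n_1\le2b$, Lemma 1 reduces the claim to showing that each completed batch satisfies
$$T\sum_j\mathbb E(e_{m,j}-\tau_{m,j})_+\lesssim L^{3/2}db.\tag{3}$$
We use $\sum_j(\rho_j+1)\le2ds$ and distinguish three cases.

*Case 1: $b=\sqrt{sTd/k}+(sT)^{2/3}$.* Lemma 3(a) and (2) give $(e_{m,j}-\tau_{m,j})_+\le\xi_j^2/(4\tau_{m,j})+\beta_j$. Since $n_m>b$, the left side of (3) is
$$\lesssim L^{3/2}d\,\frac{sTd/k}{b}+\sqrt L\,d\,\frac{sT}{\sqrt b}\lesssim L^{3/2}db.$$

*Case 2: $b=\sqrt{sTd/k}+\sqrt{sT\omega}$, with $\sqrt{sT\omega}\le(sT)^{2/3}$.* Then $sT\ge\omega^3$, so $n_m>b\ge\omega^2\ge d$. By Lemma 3(b) and (2), the left side is $\lesssim L^{3/2}d\,sT(d/k+\omega)/b\le L^{3/2}db$.

*Case 3: $b=\omega\sqrt T$.* Since $b<T$, again $n_m>b\ge\omega^2\ge d$. By Lemma 3(b) and (2), the left side is $\lesssim L^{3/2}dT\omega^2/b=L^{3/2}db$. ∎

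### A.6 Proof of Theorem 7

Fix a completed batch, and write $n=n_m$, $\gamma=d^{3/2}/n$ and $Q=\sum_{j\in U}(\tilde\theta_j-\theta_j)^2$. Condition on everything before the last two stages.

By orthogonality of the Hadamard columns, the errors of $\check\theta'$ and $\check\theta''$ are independent centered vectors with covariance at most $(d/n)I$. Expanding $\hat Q$ gives
$$\mathbb E\hat Q=Q,\qquad\operatorname{Var}\hat Q\le2(d/n)Q+d(d/n)^2\le2\gamma Q+\gamma^2.$$
Thus $\mathbb E\bar Q\le2(Q+\gamma)$.

If $Q\le\gamma$, then $Q/\sqrt{\bar Q}\le\sqrt\gamma$. If $Q>\gamma$, Chebyshev's inequality gives $\mathbb P(\hat Q<Q/2)\le12\gamma/Q$. Since $\bar Q\ge\gamma$, in both cases
$$\mathbb E\big[Q/\sqrt{\bar Q}\big]\le\sqrt{2Q}+12\sqrt\gamma.$$

By (2), the batch contributes at most $\sqrt{Tdn}\,(32\sqrt{\bar Q}+5Q/\sqrt{\bar Q})$ to Lemma 1. Removing the conditioning, its expectation is $\lesssim\sqrt{Tdn(\mathbb EQ+\gamma)}$. Lemma 3(b), which does not use Assumption 2, gives
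$$n(\mathbb EQ+\gamma)\lesssim L^3d\bar s\,(d/k+\sqrt d).$$
Sum over at most $L$ batches and add $8n_1d\le16d^2$. ∎

## Appendix B. Proofs of the supporting lemmas

### B.1 Proof of Lemma 1

The first batch costs at most $8n_1\|\theta\|_1$. Fix a completed batch $m$ and a coordinate $j$ that is in $U$ during it. Write $e=e_{m,j}$ and $\tau=\tau_{m,j}$.

If $j$ stays in $U$, then $|\theta_j|\le\tau+e\le2\tau+(e-\tau)_+$. The next batch has at most $8n_m$ rounds, so $j$ costs at most $32n_m\tau+16T(e-\tau)_+$ in it.

If $j$ is committed to the wrong sign, then $e>\tau+|\theta_j|$, so its remaining cost is at most $2T(e-\tau)_+$. A correct commitment costs nothing. Summing these costs proves the lemma. ∎

### B.2 Proof of Lemma 2

For $|I|>1$,
$$|I|G_{ij}(I)=|I|F_{ij}(I)-|I'|F_{ij}(I')-|I''|F_{ij}(I'').$$
The sum over dyadic intervals telescopes, giving $\sum_I|I|G_{ij}(I)=nF_{ij}([n])$. The panels are independent of the actions and outcomes, and $\mathbb P(i\in P_I)=\kappa/d$. This proves the first assertion.

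Next,
$$Y_{t,i}a_{t,j}-X_{ij}=a_{t,j}\sum_{l\ne j}X_{il}a_{t,l}+a_{t,j}\epsilon_{t,i}.$$
The first term is centered and lies in $[-1,1]$. The second is 1-subgaussian given $a_t$. For $|I|=\ell$, the error $V=\bar X_{ij}(I)-X_{ij}$ therefore satisfies $\mathbb EV^2\le2/\ell$ and $\mathbb P(|V|>x)\le2e^{-\ell x^2/4}$. Integrating the tail gives
$$\mathbb E\big[V^2\mathbb 1\{|V|>\lambda_\ell\}\big]\le(2\lambda_\ell^2+8/\ell)e^{-2L}\le\lambda_\ell^2/d^2.\tag{4}$$
Thresholding changes a value by at most $\lambda_\ell$. Hence
$$\|F_{ij}(I)-X_{ij}\|_{L^2}\le\begin{cases}2\lambda_\ell,&X_{ij}\ne0,\\ \lambda_\ell/d,&X_{ij}=0.\end{cases}$$
Summing over $i$ with $I=[n]$ gives the bound on $\theta_j^{\rm cen}-\theta_j$.

The same display shows that $\|G_{ij}(I)\|_{L^2}$ is at most $5\lambda_\ell$ if $X_{ij}\ne0$, and at most $3\lambda_\ell/d$ otherwise. For $\ell=1$ this uses $|X_{ij}|\le1$. Consequently
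$$\sum_i\mathbb EG_{ij}(I)^2\le200L(\rho_j+1)/\ell.$$

For fixed numbers $g_i$ and a uniform $\kappa$-subset $P$, the variance of $(d/\kappa)\sum_{i\in P}g_i$ is at most $(d/\kappa)\sum_ig_i^2$. The panels are independent, and there are $n/\ell$ intervals of length $\ell$. Therefore
$$\mathbb E(\hat\theta_j-\theta_j^{\rm cen})^2\le\sum_{\ell=1,2,4,\dots,n}\frac n\ell\cdot\frac{\ell^2}{n^2}\cdot\frac d\kappa\cdot\frac{200L(\rho_j+1)}\ell.$$
The sum has at most $L$ equal terms, and $\kappa\ge k/(2L)$. ∎

### B.3 Proof of Lemma 3

Put $\xi_j=|\hat\theta_j-\theta_j^{\rm cen}|$. For $n\le d$ the claim follows from Lemma 2, so let $n>d$.

In the Hadamard stage, $Z_t$ or its substitute equals $\theta^\top a_t+\eta_t$, where the $\eta_t$ are independent, centered and subgaussian with variance proxy $2\omega^2$. For the substitute, the noise contributes $d^2/k$. Sampling without replacement from values in $[-1,1]$ contributes another $d^2/k$ (Hoeffding, 1963, Theorem 4).

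The Hadamard columns used are orthogonal to one another and to constants. Thus $\check\theta_j-\theta_j=n^{-1}\sum_t\eta_ta_{t,j}$. Let $\zeta_j=(|\check\theta_j-\theta_j|-\omega\lambda_n)_+$. The calculation in (4), scaled by $\omega$, gives $\|\zeta_j\|_{L^2}\le\omega\lambda_n/d\le\lambda_n$.

Projection onto $[\check\theta_j-\omega\lambda_n,\check\theta_j+\omega\lambda_n]$ is a contraction, and it moves $\theta_j$ by $\zeta_j$. Hence
$$|\tilde\theta_j-\theta_j|\le\min\{|\hat\theta_j-\theta_j|,\ 2\omega\lambda_n\}+\zeta_j.$$
Part (a) follows with $\beta_j=|\theta_j^{\rm cen}-\theta_j|+\zeta_j$. The same inequality bounds the mean squared error by a constant times
$$\frac{L^3}n\min\{\omega^2,\ (\rho_j+1)d/k+(\rho_j+1)^2\}.$$
Part (b) follows because $\min\{\omega^2,x+y^2\}\le x+y\omega$ for $x,y\ge0$. ∎

### B.4 Proof of Lemma 4

We compare with an environment that has no special pair in the block, as in the bandit lower bound of Auer et al. (2002). Fix a block $r$ and put $n=\lfloor T/K\rfloor$.

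Call round $t$ *informative for* $p$ if $a_{t,p^+}\ne a_{t,p^-}$. Let $t_p$ be the $(n+1)$-st such round, or $\infty$ if there is none. Let $E_p$ be the event that $t_p=\infty$, or that at least $K/2$ other pairs $p'$ in the block have $t_{p'}\le t_p$. Ordering the pairs by $t_p$ shows that at least $K/2$ of these events always occur.

**Step 1: regret on $E_{J_r}$.** Suppose $|H_r|\ge Ku/4$. Then $\theta_{J_r^+}\ge\Delta$ and $\theta_{J_r^-}\le-\Delta$, while the other columns of the block have $\theta_j=\Delta$.

If $t_{J_r}=\infty$, the special pair plays equal signs in at least $T/2$ rounds. Otherwise, on $E_{J_r}$, at least $K/2$ other pairs each play unequal signs in at least $n+1\ge T/K$ rounds. Each such play costs at least $2\Delta$. In both cases the block incurs regret at least $\Delta T$.

**Step 2: the size of $H_r$.** Since $Nq\le u/2$, Markov's inequality gives
$$\mathbb P(H_{ir}=1)\ge q\,\mathbb P\big(\mathrm{Bin}(N-1,q)\le u-1\big)\ge q/2.$$
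So $|H_r|$ is binomial with mean at least $Ku/2$. By Chebyshev's inequality, $\mathbb P(|H_r|<Ku/4)\le8/(Ku)\le1/8$. It remains to prove $\mathbb P(E_{J_r})\ge1/4$.

**Step 3: the comparison laws.** Condition on $(J_{r'},H_{r'})$ for all $r'\ne r$. The entries of $H_r$ are then independent Bernoulli$(q_i)$ variables with $q_i\in\{0,q\}$. Let $\mathbb P_0$ be the law of the experiment with the $r$-th summand of $X$ deleted. Then $K^{-1}\sum_p\mathbb P_0(E_p)\ge1/2$.

Fix $J_r=p$. The $r$-th summand shifts the mean of $Y_t$ by $\pm2\mu H_r$ in informative rounds and has no effect in other rounds. Switch it off after the first $n$ informative rounds. This does not change the probability of $E_p$, which is decided before the outcomes of round $t_p$ are seen. Call the resulting law $\mathbb P_{H_r}$, and let $\bar{\mathbb P}$ be its average over $H_r$. It suffices to show that $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/4$.

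**Step 4: removing the total.** Given the survey, observing the total is equivalent to observing the sum of the unsurveyed outcomes. This sum has noise independent of the survey, with variance at least $d/2$. Let $\mathbb Q_{H_r}$ generate the surveyed outcomes as $\mathbb P_{H_r}$ does, and this sum as $\mathbb P_0$ does. Then
$$\mathrm{KL}(\mathbb P_{H_r}\|\mathbb Q_{H_r})\le4n\mu^2|H_r|^2/d.$$
Let $\bar{\mathbb Q}$ be the average of $\mathbb Q_{H_r}$. Pinsker's inequality, convexity and the choice of $\mu$ give
$$\mathrm{TV}(\bar{\mathbb P},\bar{\mathbb Q})\le\mu Ku\sqrt{2n/d}\le\sqrt2/24.$$
Without totals, simply set $\bar{\mathbb Q}=\bar{\mathbb P}$.

**Step 5: the adaptive survey.** Let $A_{t,i}$ indicate that $i\in O_t$ and that $t$ is among the first $n$ informative rounds. These indicators are determined before $Y_t$ is drawn, and
$$\sum_tA_{t,i}\le h\wedge n,\qquad\sum_{t,i}A_{t,i}\le nk.$$
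Let $M_{t,i}$ be the product, over rounds $t'\le t$ with $A_{t',i}=1$, of the Gaussian likelihood ratios for shifting $Y_{t',i}$ by $\mu(a_{t',p^+}-a_{t',p^-})$. Under $\mathbb P_0$ this is a square-integrable martingale with mean one. Independence of the entries of $H_r$ gives
$$\frac{d\bar{\mathbb Q}}{d\mathbb P_0}=\prod_i\big(1+q_i(M_{T,i}-1)\big).$$
Put $V_i=\mathbb E_0(M_{T,i}-1)^2$. Since $q\le1/2$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb Q})\le q^2\sum_iV_i.$$

Let $\alpha=e^{4\mu^2}-1\le8\mu^2$. Orthogonality of martingale increments, the bound $x^2\le2+2(x-1)^2$, and Doob's inequality give
$$V_i=\alpha\,\mathbb E_0\sum_tA_{t,i}M_{t-1,i}^2\le2\alpha\,\mathbb E_0\sum_tA_{t,i}+8\alpha(h\wedge n)V_i.$$
The choice of $\mu$ ensures $8\alpha(h\wedge n)\le1/2$. Hence $\sum_iV_i\le4\alpha nk\le32\mu^2nk$. By Pinsker's inequality and $\omega\le d/\sqrt k$,
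$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb Q})\le4q\mu\sqrt{nk}\le\frac{4\mu u\sqrt{KT}}\omega\le\frac4{24}.$$
Adding the bound from Step 4 gives $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/4$. ∎
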